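# The evidence of Gaussian process tensor models and the inconsistency of Bayesian rank selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a Gaussian process posterior for a sum of products of functions learns the number of products and the products themselves. We assume Gaussian noise, a factorial design or the white noise model, kernels of finite rank or with a common polynomial eigenvalue decay, and true factors in the reproducing kernel Hilbert spaces. For priors with independent, randomly scaled factors, we find the exact leading term of the log marginal likelihood. It is given by the minimum of an explicit energy over all decompositions of the true function, and the posterior concentrates on the minimizers. The energy charges for the total size of the components rather than their number. As a result, with three or more modes and a sufficiently large maximal rank, the rank posterior is inconsistent. This happens for explicit rank-two functions, and almost surely for sums of many i.i.d. generic components with random signs. If the modes have sufficient dimension, no prior on the rank gives both rank consistency and minimax posterior risk. Finally, we construct a prior that correlates the factors and depends on the sample size. It is rank consistent and, under any tempering of the likelihood, minimax optimal.

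## 1. Introduction

The nonparametric tensor model writes a function of $K$ inputs as a sum of $d^*$ components, each a product of $K$ functions of one input. It is used in multi-task learning, recommendation and spatiotemporal analysis. For $K\ge3$ the components are unique under mild conditions (Kruskal, 1977), so they are commonly interpreted as latent causes of the data.

A main attraction of Bayesian tensor methods is that they choose the rank automatically (Rai et al., 2014; Zhao et al., 2015; Chen et al., 2025). Kanagawa et al. (2016) placed scaled Gaussian process priors on the factors and a geometric prior on the rank. They obtained the minimax rate $n^{-1/(1+s)}$, where $s$ measures the complexity of the kernels. Their bound involves only the true rank, and they inferred from this that the rank posterior concentrates around it.

In a parametric model, one expects a superfluous component to cost a multiple of $\log n$ in the log marginal likelihood, while the sizes of the components contribute only $O(1)$. We show that this ordering breaks down when the factors are functions. The sizes then contribute at order $n^{s/(1+s)}$, and at that order an additional component is free. The posterior therefore prefers many small components to a few large ones that partly cancel.

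For product designs and true factors in the reproducing kernel Hilbert spaces (RKHSs), we prove the following.

- The log marginal likelihood has an exact variational limit, which also locates the posterior of the components (Theorem 1). No identifiability or incoherence is assumed.
- For $K\ge3$, a prior allowing enough components can reject the true rank exponentially fast, even when the true decomposition is unique. For generic truths of large rank with random signs, this is the typical behavior (Theorem 3). The prior of Kanagawa et al. (2016) is covered.
- Strengthening the rank prior cannot restore consistency without destroying the minimax posterior risk (Theorem 4).
- Allowing the factors of different components to be correlated removes this conflict (Theorem 5).

## 2. Problem formulation

Let $K\ge2$. Each input space $\mathcal X_k$ carries a kernel bounded by one, with separable RKHS $\mathcal H_k$ of dimension at least two. A *component* is a function $F(x)=\prod_kf^{(k)}(x^{(k)})$ with $f^{(k)}\in\mathcal H_k$. Its norm in $\mathcal H=\bigotimes_k\mathcal H_k$ is $\|F\|_{\mathcal H}=\prod_k\|f^{(k)}\|_{\mathcal H_k}$.

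A *decomposition of length $d$* of $f^*$ is a tuple $\mathbf F=(F_1,\dots,F_d)$ of components, possibly zero, that sum to $f^*$. We assume that $f^*\ne0$ has a decomposition. The least length is its rank $d^*$.

We observe data $D_n$ given by
$$y_i=f^*(x_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.},\qquad i=1,\dots,n.$$
The design is factorial, meaning that its empirical measure is a product $P_n=\bigotimes_kP_{n,k}$. We write $\|\cdot\|_n$ for the norm of $L_2(P_n)$ and of its marginals.

The process $W(h)=(\sigma\sqrt n)^{-1}\sum_i\epsilon_ih(x_i)$ is a standard Gaussian white noise on $L_2(P_n)$, and the data enter our arguments only through it. All results thus also cover the white noise model, in which $P_n$ is a fixed product measure.

## 3. Gaussian process priors and the rank posterior

### 3.1. Priors with independent factors

Draw a rank $d$ from a distribution $\pi$ on $\{1,\dots,d_{\max}\}$. Given $d$, the prior $\Pi_d$ is the law of
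$$f=\sum_{r=1}^dF_r,\qquad F_r=\lambda_r^{-K/2}\prod_{k=1}^Kg_{kr}.\tag{1}$$
The $g_{kr}$ are independent centered Gaussian processes, each with the kernel of its mode. The precisions $\lambda_r>0$ are independent of them. If every factor has its own precision, then $\lambda_r$ is their geometric mean.

### 3.2. The posterior and the evidence

We use the likelihood $\exp\{-\beta^{-1}\sum_i(y_i-f(x_i))^2\}$ with a fixed $\beta\ge2\sigma^2$. Put
$$\nu=2n/\beta,\qquad \rho=2\sigma^2/\beta\in(0,1].$$
Ordinary Bayesian inference has $\rho=1$, while Kanagawa et al. (2016) take $\rho\le1/2$. After division by its value at $f^*$, the likelihood is
$$L(f)=\exp\Big\{-\frac\nu2\|f-f^*\|_n^2+\sqrt{\rho\nu}\,W(f-f^*)\Big\}.$$
The *evidence* for rank $d$ is $Z_d=\int L\,\mathrm d\Pi_d$, so that $\Pi(d\mid D_n)\propto\pi(d)Z_d$.

## 4. Analysis of the rank posterior

Limits are taken as $n\to\infty$ with $K$, $d_{\max}$ and $f^*$ fixed, unless stated otherwise. Complete proofs follow in the supplementary material.

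### 4.1. Exact asymptotics of the evidence

Fix $0<s<1$ and set
$$N=\nu^{s/(1+s)},\qquad q=\frac{2s}{1+s}.$$
Define the operator $T_{n,k}$ on $\mathcal H_k$ by $\langle u,T_{n,k}u\rangle_{\mathcal H_k}=\|u\|_n^2$. Let $\mu_{n,k,1}\ge\mu_{n,k,2}\ge\cdots$ be its eigenvalues.

**Assumption 1** *Each $T_{n,k}$ converges in operator norm to the corresponding operator $T_k$ of a probability measure $P_k$, and $T_k$ is injective. There is a nonempty set $\mathcal A$ of modes outside which $\mathcal H_k$ is finite dimensional. For $k\in\mathcal A$, the nonzero eigenvalues satisfy*
$$C_0^{-1}\le j^{1/s}\mu_{n,k,j}\le C_0,$$
*and $j^{1/s}\mu_{n,k,j}\to c_k>0$ along $j=\lceil tN\rceil$, for every $t>0$.*

We write $\|\cdot\|$ for the $L_2$ norm under $P=\bigotimes_kP_k$.

In the white noise model, the eigenvalue condition simply says that the $j$th eigenvalue is asymptotic to $c_kj^{-1/s}$. In regression, take a periodic Matérn kernel with Fourier coefficients proportional to $(1+l^2)^{-1/(2s)}$, on $n_k$ equispaced points. Aliasing changes each nonzero eigenvalue by $O(n_k^{-1/s})$, so the assumption holds if $n_k/N\to\infty$. With equal grids, this allows every $s$ when $|\mathcal A|\le2$, and $s<1/(|\mathcal A|-1)$ otherwise. Multi-task learning with finitely many tasks has $|\mathcal A|=1$.

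**Assumption 2** *There is $b\ge0$ such that, for every $d$, $\varepsilon\in(0,1)$ and $\ell\in(0,\infty)^d$, the law of the precisions, which may depend on $n$, satisfies*
$$\sup_n\mathrm E\,e^{(1-\varepsilon)b\sum_r\lambda_r}<\infty,\qquad \Pr\Big(\max_r|\lambda_r/N-\ell_r|\le\nu^{-2}\Big)\ge e^{-N(b\sum_r\ell_r+o(1))}.$$

The prior of Kanagawa et al. (2016) gives each factor a standard exponential precision and has $b=K$. The first condition follows from the arithmetic–geometric mean inequality. The second follows by placing all $K$ precisions in the required interval. Independent Gamma precisions shared within components, as in automatic relevance determination, have $b$ equal to their rate. Independent Gaussian or Cauchy weights on the components have $b=0$.

To define the energy of a decomposition, represent it as $F_r=\ell_r^{-K/2}\prod_ku_{kr}$ with $\ell_r>0$ and $u_{kr}\in\mathcal H_k$. Put $v_{kr}=\ell_r^{-K/2}\prod_{l\ne k}u_{lr}$, and let $\Gamma_k$ be the $L_2$ Gram matrix of $v_{k1},\dots,v_{kd}$. Define
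$$\mathcal E(\mathbf F)=\inf\Big\{\sum_{k\in\mathcal A}\kappa_k\operatorname{tr}(\Gamma_k^s)+\frac12\sum_{k,r}\|u_{kr}\|_{\mathcal H_k}^2+b\sum_r\ell_r\Big\},\qquad \kappa_k=\frac{\pi(1-\rho s)c_k^s}{2\sin\pi s},$$
where the infimum is over all such representations.

Let $\Lambda_d$ be the infimum of $\mathcal E$ over decompositions of $f^*$ of length $d$, with $\Lambda_d=\infty$ for $d<d^*$. Appending a zero component leaves the energy unchanged, so $\Lambda_d$ is nonincreasing in $d$.

**Theorem 1** *Under Assumptions 1 and 2, for every $d$,*
$$-N^{-1}\log Z_d\longrightarrow\Lambda_d\quad\text{in probability}.$$
*For $d\ge d^*$, the set $\mathcal M_d$ of decompositions attaining $\Lambda_d$ is nonempty, and for every $\delta>0$,*
$$\Pi\Big(\inf_{\mathbf F^\circ\in\mathcal M_d}\max_r\|F_r-F_r^\circ\|_n>\delta\ \Big|\ d,D_n\Big)\longrightarrow0\quad\text{in probability}.$$

Thus a fixed rank prior with full support and $d_{\max}\ge d^*$ selects decompositions of least energy. The next bound shows what the energy measures.

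**Proposition 2** *Define*
$$S(\mathbf F)=\sum_r\|F_r\|,\qquad A(\mathbf F)=\sum_r\big(\|F_r\|_{\mathcal H}+\|F_r\|_{\mathcal H}^{1-1/K}\big).$$
*Under Assumption 1, there are $c,C>0$, independent of $\mathbf F$ and of its length, such that*
$$c\,S(\mathbf F)^q\le\mathcal E(\mathbf F)\le C\,A(\mathbf F)^q.$$

The evidence therefore acts like a penalty of nuclear norm type.

### 4.2. Inconsistency of the rank and the components

Call a decomposition with nonzero components *generic* if its factors are linearly independent in each of modes 1 and 2, and pairwise nonproportional in mode 3. By Kruskal's theorem (Kruskal, 1977), a generic decomposition is the only shortest one, up to order.

Suppose that $f^*$ has a generic decomposition $\mathbf F^*$, and let $0<\eta<1$. We say that the posterior *$\eta$-misses* $f^*$ if both of the following hold:

- $\Pi(d\le d^*\mid D_n)\le e^{-N}$ with probability tending to one;
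- $\Pi\big(\sum_r\|F_r\|_n\le\eta S(\mathbf F^*)\mid D_n\big)\to1$ in probability.

For small $\eta$, the second property means that under any one-to-one matching, the sampled components estimate the true ones barely better than zero does.

**Theorem 3** *Let $K\ge3$, let Assumptions 1 and 2 hold, and let $\pi$ be fixed and positive on $\{1,\dots,d_{\max}\}$. Fix $\eta\in(0,1)$.*

*(a) Let $\phi_k,\chi_k\in\mathcal H_k$ be linearly independent for each $k$, and let $d_{\max}\ge K$. For all sufficiently small $t>0$, the posterior $\eta$-misses the rank-two function*
$$f_t=t^{-1}\Big\{\prod_k(\phi_k+t\chi_k)-\prod_k\phi_k\Big\}.\tag{2}$$

*(b) Let $(f_r^{(1)},\dots,f_r^{(K)})$, $r\ge1$, be i.i.d. in $\prod_k\mathcal H_k$ with $\mathrm E\prod_k\|f_r^{(k)}\|_{\mathcal H_k}<\infty$. Let $\zeta_r$ be independent fair signs, independent of the factors. Suppose that the decompositions*
$$f^*=\sum_{r=1}^{d^*}\zeta_r\prod_kf_r^{(k)}$$
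*are almost surely generic. Then almost surely, for all sufficiently large $d^*$ and all $d_{\max}\ge Kd^*/2$, the posterior $\eta$-misses $f^*$.*

Part (b) covers independent centered Gaussian factors with full support in $\mathcal H_k$, when modes 1 and 2 are infinite dimensional. The conclusion about the components also holds if one fixes $d=d_{\max}$. Pruning small components afterwards therefore does not help.

### 4.3. No prior on the rank removes the problem

Now let $\pi=\pi_n$ depend on $n$. Let $\mathcal F(R)$ be the set of sums of at most $d_{\max}$ components whose factors have RKHS norm at most $R$. Consider two requirements.

**(R)** For every $f^*$ of rank $1\le d^*\le d_{\max}$, we have $\Pi(d=d^*\mid D_n)\to1$ in probability.

**(M)** For every $R$, the posterior risk has the minimax order:
$$\sup_{f^*\in\mathcal F(R)}\mathrm E\int\|f-f^*\|_n^2\,\Pi(\mathrm df\mid D_n)=O\big(n^{-1/(1+s)}\big).$$

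By Jensen's inequality, (M) gives the same bound for the posterior mean.

**Theorem 4** *Let $K\ge3$, $d_{\max}\ge K$, and $\dim\mathcal H_k\ge K$ for all $k$. Under Assumptions 1 and 2, no sequence $\pi_n$ makes the prior (1) satisfy both (R) and (M).*

### 4.4. A rank consistent and minimax optimal prior

We now let all components share a pool of processes. Put $p=d_{\max}$ and draw independent Gaussian processes $g_{k1},\dots,g_{kp}$ in each mode. Set
$$\pi_n(d)\propto e^{-dN},\qquad f=\sum_{r=1}^d\prod_{k=1}^K\Big(N^{-1/2}\sum_{i=1}^pa_{rki}\,g_{ki}\Big),\tag{3}$$
where the $a_{rki}$ are independent and uniform on $[-\log N,\log N]$.

For $k\in\mathcal A$, take the singular value decomposition
$$f^*=\sum_i\sigma_{ki}\,\phi_{ki}\otimes\chi_{ki},\qquad\sigma_{ki}>0,\tag{4}$$
with the $\phi_{ki}$ orthonormal in $\mathcal H_k$ and the $\chi_{ki}$ orthonormal in $L_2$ of the other modes. Define
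$$\Lambda_*=\sum_{k\in\mathcal A}\kappa_k'\sum_i\sigma_{ki}^q,\qquad\kappa_k'=(1+s)\kappa_k^{1/(1+s)}(2s)^{-s/(1+s)}.$$

**Theorem 5** *Let Assumption 1 hold and $d^*\le d_{\max}$. For the prior (3), $-N^{-1}\log Z_d$ converges in probability to $\Lambda_*$ if $d\ge d^*$, and to $\infty$ if $d<d^*$. Consequently (R) holds. If $\rho<1$, then (M) holds as well.*

The limit $\Lambda_*$ depends on $f^*$ but not on a choice of decomposition, so a penalty of the order of $N$ decides the rank. The mixing in (3) is essential. Keeping only the coefficients $a_{rkr}$ gives a prior of the form (1) with $b=0$, to which Theorem 4 applies.

**Remark 6** *Matrices behave differently. If $K=2$ and $b=0$, the independent prior already has $\Lambda_d=\Lambda_*$ for every $d\ge d^*$. The reason, given at the end of Section D, is that every matrix can be diagonalized by two orthogonal transformations.*

## 5. Related work

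The model and the principal prior studied here are those of Kanagawa et al. (2016). Their upper bounds, and those of Suzuki et al. (2016) for alternating minimization, concern prediction. Our results are compatible with those bounds. They show that a risk bound in terms of $d^*$ does not imply that the posterior finds $d^*$.

Automatic rank determination was developed for finite arrays by Rai et al. (2014) and Zhao et al. (2015). Functional versions include Chen et al. (2025) and arXiv:2512.21486. Positive results on rank recovery exist for variational Bayesian PCA (Nakajima et al., 2015) and for Tucker models of finite arrays (arXiv:2411.10218). Singular learning theory (Watanabe, 2009) describes parametric evidence at order $\log n$.

For a single scaled Gaussian process, the marginal likelihood is explicit, and Szabó et al. (2013) analyzed its dependence on the scale. Our one-mode calculation is of the same kind. The new difficulty is that a product of processes is not Gaussian, and that components may diverge and cancel. Ghosal et al. (2008) study selection among nonparametric models through their rates. All ranks $d\ge d^*$ share the same rate here, so the constant in the evidence is decisive.

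Miller & Harrison (2014) proved inconsistency for the number of clusters in Pitman–Yor mixtures, where small extra clusters persist. In Theorem 3, the main components themselves are wrong. Theorem 4 resembles the conflict between consistency and minimaxity found by Yang (2005), although Theorem 5 shows that ours is caused by the prior.

Several ingredients are borrowed. The family (2) is the standard example of degenerating tensors (de Silva & Lim, 2008). Nuclear norm decompositions are studied by Friedland & Lim (2018). Factors built from shared bases appear in Carroll et al. (1980), and priors with covariance across components in Xiong et al. (2010). The proof of (M) uses the usual inequality for tempered posteriors (Bhattacharya et al., 2019).

## 6. Conclusion and discussion

For product designs, we have identified the decompositions that a Gaussian process tensor posterior selects. They minimize an energy of nuclear norm type, and with three or more modes they need not be shortest. Correlating the factors makes the leading term of the evidence independent of the decomposition, which reconciles rank recovery with optimal prediction.

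Our truths have factors in the RKHSs, as in the correctly specified setting of Kanagawa et al. (2016). Draws from the prior are rougher and are not covered, nor are general designs. When several ranks have the same $\Lambda_d$, Theorem 1 locates the components but does not say how a fixed rank prior divides the posterior mass among those ranks.

# Supplementary material

Constants $c,C$ do not depend on $n$ and may change between lines. Note that $\nu/N=N^{1/s}$.

## A. Two bounds on the evidence

### A.1. A common form of the priors

Fix $p$, and put $u_{ki}=g_{ki}/\sqrt N$ for $i\le p$. Both priors have the form
$$f=G[u]:=\sum_{i_1,\dots,i_K}G_{i_1\dots i_K}\prod_ku_{ki_k},$$
with a random core $G\in(\mathbb R^p)^{\otimes K}$ independent of $u$. For (1), we have $p=d$ and $G$ is diagonal with entries $\ell_r^{-K/2}$, where $\ell_r=\lambda_r/N$. For (3), $G=\sum_{r\le d}\bigotimes_ka_{rk}$. In this section, $\Pi$ is any prior of this form.

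For each $k$, collect terms as $G[u]=\sum_iu_{ki}\otimes v_{ki}$. Let $\Gamma_{n,k}$ and $\Gamma_k$ be the Gram matrices of $(v_{ki})_i$ under $P_n$ and $P$. Write $\|u\|_{\mathcal H}^2=\sum_{k,i}\|u_{ki}\|_{\mathcal H_k}^2$.

Within a mode, abbreviate $\mu_j=\mu_{n,k,j}$ and put $x_j=\nu\mu_j/N$. Define
$$M=\lceil N/\log^2N\rceil,\qquad\psi(x)=\log(1+x)-\frac{\rho x}{1+x},\qquad\Psi_{n,k}(\omega)=\frac1{2N}\sum_{j>M}\psi(\omega x_j).$$
The function $\psi$ is increasing and positive on $(0,\infty)$. By Assumption 1 and dominated convergence,
$$\Psi_{n,k}(\omega)\to\frac12\int_0^\infty\psi(\omega c_kt^{-1/s})\,\mathrm dt=\kappa_k\omega^s.$$
Here we used that $\log(1+t^{-1/s})$ and $(1+t^{1/s})^{-1}$ integrate to $\pi/\sin\pi s$ and $\pi s/\sin\pi s$. Monotonicity then gives
$$\Psi_{n,k}(\omega_n)\to\kappa_k\omega^s\quad\text{whenever }\omega_n\to\omega\in[0,\infty].\tag{5}$$
Set
$$J(G,u)=\sum_{k\in\mathcal A}\kappa_k\operatorname{tr}(\Gamma_k^s)+\tfrac12\|u\|_{\mathcal H}^2,\qquad J_n(G,u)=\sum_{k\in\mathcal A}\operatorname{tr}\Psi_{n,k}(\Gamma_{n,k})+\tfrac12\|u\|_{\mathcal H}^2.$$

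### A.2. Splitting the frequencies

Let $\varphi_j$ be the $\mathcal H_k$-orthonormal eigenfunctions of $T_{n,k}$ with $\mu_j>0$. In $L_2(P_{n,k})$, each $u_{ki}$ equals $N^{-1/2}\sum_jz_j\varphi_j$, with independent standard normal $z_j$.

Take a cutoff $m$ at least as large as the dimensions of the finite modes. Call frequencies $j\le m$ *low* and the others *high*. A bar denotes projection onto low frequencies in every mode. For $u\in\mathcal H_k$, we have $\|u-\bar u\|_n^2\le\mu_{m+1}\|u\|_{\mathcal H_k}^2$.

Since $P_n$ is a product measure, there is an orthogonal decomposition
$$L_2(P_n)=V_0\oplus\bigoplus_{k\in\mathcal A}V_k\oplus V_*.$$
Here $V_0$ is low in all modes, $V_k$ is high in mode $k$ only, and $V_*$ is the remainder. The likelihood is a product of corresponding factors. They involve independent noises, and each has mean at most one.

Condition on $(G,\bar u)$, and compute $v_{ki}$ and $\Gamma_{n,k}$ from these values. The projections of $f$ onto the spaces $V_k$ are then independent Gaussians.

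Let $U$ be the low-frequency space of the modes other than $k$, so that $\dim U\le m^{K-1}$. The coefficient of $\sqrt\nu f$ at the $L_2$-normalized frequency $j>m$ is a centered Gaussian vector in $U$ with covariance $x_j\Omega$, where $\Omega=\sum_iv_{ki}\otimes v_{ki}$. The nonzero eigenvalues of $\Omega$ are those of $\Gamma_{n,k}$.

Let $\alpha_j,w_j\in U$ be the corresponding coefficients of $\sqrt\nu f^*$ and of the noise. Let $Y_k$ be the conditional prior mean of the likelihood factor for $V_k$. Gaussian integration gives
$$-2\log Y_k=\sum_{(\omega,e)}\sum_{j>m}\Big[\log(1+\omega x_j)-\rho\theta_jw_j(e)^2+(1-\theta_j)\big\{\alpha_j(e)^2+2\sqrt\rho\,\alpha_j(e)w_j(e)\big\}\Big].\tag{6}$$
The outer sum runs over the eigenpairs of $\Omega$ in an orthonormal eigenbasis. We have written $\theta_j=\omega x_j/(1+\omega x_j)$ and $w_j(e)=\langle w_j,e\rangle$, and likewise $\alpha_j(e)$.

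### A.3. Upper bound

**Lemma A.1** *Let $I(G)\ge0$ satisfy $\sup_n\mathrm E\,e^{(1-\varepsilon)NI(G)}<\infty$ for every $\varepsilon\in(0,1)$. Put*
$$\Phi_n(G,\bar u)=J_n(G,\bar u)+I(G)+\frac\nu{4N}\|G[\bar u]-\bar f^*\|_n^2.$$
*There are cutoffs $m_n\to\infty$ and numbers $\varepsilon_n\to0$ such that, for any deterministic measurable sets $B_n$ of pairs $(G,\bar u)$, with probability tending to one,*
$$-\frac1N\log\int_{B_n}L\,\mathrm d\Pi\ge(1-\varepsilon_n)\inf_{B_n}\Phi_n-\varepsilon_n.$$

*Proof.* First fix $m$ and a small $\varepsilon>0$. Apply Markov's inequality conditionally on the noise outside $V_*$. With probability at least $1-1/N$, the integral is at most $N$ times the integral with the $V_*$ factor deleted.

Since $\dim V_0$ is bounded, the $V_0$ factor is at most
$$\exp\{-\tfrac\nu4\|G[\bar u]-\bar f^*\|_n^2+O_P(1)\},$$
uniformly in $(G,\bar u)$.

We next bound the inner sum in (6), uniformly over $\omega\ge0$ and unit vectors $e$.

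*The squared noise.* The strong law for the matrices $w_jw_j^\top$ gives
$$\sup_{e,j'}\sum_{m<j\le j'}\{w_j(e)^2-1-\varepsilon\}=O_P(1).$$
The weights $\theta_j\in[0,1]$ are nonincreasing. Summation by parts therefore gives
$$\sum_{j>m}\theta_jw_j(e)^2\le(1+\varepsilon)\sum_{j>m}\theta_j+O_P(1).$$
Put $j_0=\min(N\omega^s,\operatorname{rank}T_{n,k})$. The eigenvalue bounds imply $\sum_j\theta_j\le Cj_0$, and $\psi(\omega x_j)\ge c$ for $j\le j_0$. Hence
$$\sum_{j>m}\theta_j\le C\sum_{j>m}\psi(\omega x_j)+C(m+1).$$

*The signal.* For $j\le\varepsilon N$, the last term in (6) is at least $-w_j(e)^2$. These indices contribute at least $-2\varepsilon N-O_P(1)$.

For the other indices,
$$\sum_{j>\varepsilon N}|\alpha_j|^2\le C_0\nu(\varepsilon N)^{-1/s}\|f^*\|_{\mathcal H}^2=O(N).$$
By Doob's inequality, all partial sums of $\alpha_jw_j^\top$ over this range are simultaneously $O_P(\sqrt N)$. Summation by parts shows that these indices contribute at least $-O_P(\sqrt N)$.

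*Conclusion.* With probability tending to one, simultaneously for all $(G,\bar u)$,
$$-\log Y_k\ge(1-C\varepsilon)N\operatorname{tr}\Psi_{n,k}(\Gamma_{n,k})-2m^{K-1}\varepsilon N.$$
Consequently
$$\int_{B_n}L\,\mathrm d\Pi\le e^{3Km^{K-1}\varepsilon N}\,e^{-(1-C\varepsilon)N\inf_{B_n}\Phi_n}\;\mathrm E\,e^{(1-C\varepsilon)N(I(G)+\|\bar u\|_{\mathcal H}^2/2)}.$$
The last expectation is bounded in $n$. Indeed, $N\|\bar u\|_{\mathcal H}^2$ is independent of $G$ and is chi-squared with at most $Kpm$ degrees of freedom.

The failure probabilities tend to zero uniformly in $B_n$, and $\varepsilon$ is arbitrary for each $m$. A diagonal choice of $m_n$ and $\varepsilon_n$ finishes the proof. ∎

### A.4. Lower bound

**Lemma A.2** *Let $G^\circ[u^\circ]=f^*$ with $u^\circ_{ki}\in\mathcal H_k$. Then*
$$\log\int L\,\mathrm d\Pi\ge\log\Pi(|G-G^\circ|\le\nu^{-1})-NJ(G^\circ,u^\circ)-o_P(N).$$

*Proof.* Use the cutoff $m=M$ and substitute $u=u^\circ+\xi$. By the Cameron–Martin formula, we may give $\xi$ the prior law of $u$, with standard normal coordinates $z$, and include a weight of at least
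$$\exp\{-\tfrac N2\|u^\circ\|_{\mathcal H}^2-\sqrt N\,\tau(z)\}.$$
Here $\tau$ is a linear form whose coefficient vector has length at most $\|u^\circ\|_{\mathcal H}$.

Restrict to the pairs $(G,\bar\xi)$ with $|G-G^\circ|\le\nu^{-1}$ and all low coordinates in $[-\nu^{-1},\nu^{-1}]$. The second restriction has probability $e^{-O(M\log\nu)}=e^{-o(N)}$.

It suffices to bound the integral over $\xi'=\xi-\bar\xi$ for each such pair, with failure probability tending to zero uniformly. By Fubini's theorem and Markov's inequality, the bound then holds, with probability tending to one, on half of the restricted prior mass.

Fix a pair. Compute $v_{ki}$ and $\Gamma_{n,k}$ from $(G,\bar u^\circ+\bar\xi)$, and put $h_k=\sum_i\xi'_{ki}\otimes v_{ki}\in V_k$. Multilinearity gives
$$f-f^*=\sum_{k\in\mathcal A}h_k+R,\qquad R=R_0+R_*.$$
The term $R_0=G[u^\circ+\bar\xi]-f^*$ is deterministic and has norm $O(\nu^{-1})$. The term $R_*\in V_*$ is a sum of boundedly many products, each having at least two factors from $\xi'$ or $u^\circ-\bar u^\circ$.

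Let $Q$ be the law of $\xi'$ tilted by $\prod_kL(f^*+h_k)$. Its normalizing constant is $\prod_kY_k$, given by (6) with $\alpha_j=0$. Thus $-\log Y_k$ has mean $N\operatorname{tr}\Psi_{n,k}(\Gamma_{n,k})$ and variance $O(N)$. Also, $\Gamma_{n,k}$ converges to $\Gamma_k(G^\circ,u^\circ)$ uniformly over the pairs.

By (5), the integral over $\xi'$ is at least
$$e^{-NJ(G^\circ,u^\circ)-o_P(N)}\int e^\Delta\,\mathrm dQ,$$
where
$$\Delta=-\sqrt N\tau(z)-\nu\Big\langle\sum_kh_k,R\Big\rangle_n-\frac\nu2\|R\|_n^2+\sqrt{\rho\nu}\,W(R).$$

Consider the joint law obtained by drawing the noise and then drawing $\xi'$ from $Q$. The high coordinates $z_j\in\mathbb R^p$ are centered Gaussians, independent across modes and frequencies. Their covariances are
$$(\mathrm{Id}+x_j\Gamma_{n,k})^{-1}+\rho x_j\Gamma_{n,k}(\mathrm{Id}+x_j\Gamma_{n,k})^{-2}\preceq\mathrm{Id}.$$
They are also independent of the noise on $V_*$.

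It follows that $\tau(z)=O_P(1)$, and that every high factor has mean squared norm $O(M^{-1/s})$. Hence
$$\nu\,\mathrm E\|h_k\|_n^2=O(N\log^{2/s}N),\qquad\nu\,\mathrm E\|R\|_n^2=O(\nu M^{-2/s}+\nu^{-1})=o(1),$$
where the last step uses $s<1$. Independence from the noise on $V_*$ gives $\sqrt\nu\,W(R)=o_P(1)$.

Thus $\Delta=o_P(N)$ under the joint law. For each $\varepsilon>0$, with probability tending to one, $Q(\Delta\ge-\varepsilon N)\ge1/2$. This proves the lemma. ∎

## B. Proof of Theorem 1

Here the core is diagonal and $I(G)=b\sum_r\ell_r$. We will use the following consequence of the compactness of $T_k$ and of $T_{n,k}\to T_k$:
$$u_n\rightharpoonup u\text{ in }\mathcal H_k\quad\Longrightarrow\quad\|u_n-u\|_n\to0.\tag{7}$$

**Lemma B.1** *Suppose that, along a sequence $n\to\infty$, pairs $(G,u)$ with components $F_r$ satisfy $J_n+I\to\Lambda<\infty$ and $\|G[u]-f^*\|_n\to0$. Along a subsequence, $\|F_r-F_r^\circ\|_n\to0$ for all $r$, where $\mathbf F^\circ$ is a decomposition of $f^*$ with $\mathcal E(\mathbf F^\circ)\le\Lambda$.*

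*Proof.* By (5), $\Gamma_{n,k}$ is bounded for $k\in\mathcal A$. Hence $\|F_r\|_n=\|u_{kr}\|_n\|v_{kr}\|_n$ is bounded. Pass to a subsequence on which these norms converge, and let $\mathcal S$ index the positive limits. Set $F_r^\circ=0$ for $r\notin\mathcal S$.

Let $r\in\mathcal S$. The functions $e_{kr}=u_{kr}/\|u_{kr}\|_n$ are bounded in $\mathcal H_k$. For $k\in\mathcal A$, this holds because $\|u_{kr}\|_n=\|F_r\|_n/\|v_{kr}\|_n$ is bounded below. In the finite modes, it follows from equivalence of norms.

Take weak limits $e_{kr}^\circ$ and put $F_r^\circ=(\lim\|F_r\|_n)\prod_ke_{kr}^\circ$. By (7), $\|e_{kr}^\circ\|=1$ and $\|F_r-F_r^\circ\|_n\to0$. Injectivity of the $T_k$ gives $\sum_rF_r^\circ=f^*$.

For each $n$, represent $(F_r^\circ)_{r\in\mathcal S}$ by
$$u_{kr}'=\|u_{kr}\|_n\,e_{kr}^\circ,\qquad\ell_r'=\ell_r\big(\|F_r\|_n/\|F_r^\circ\|\big)^{2/K}.$$
Then $\|u'_{kr}\|_{\mathcal H_k}\le\|u_{kr}\|_{\mathcal H_k}+o(1)$ and $b\ell_r'=b\ell_r+o(1)$. For $k\in\mathcal A$, the new Gram matrix differs by $o(1)$ from a principal submatrix of $\Gamma_{n,k}$. Eigenvalue interlacing and (5) give $\mathcal E(\mathbf F^\circ)\le\Lambda$. ∎

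Call events $B_n$ *negligible* if $N^{-1}\log\int_{B_n}L\,\mathrm d\Pi_d\to-\infty$ in probability. Since $\mathrm EL\le1$, it suffices that $N^{-1}\log\Pi_d(B_n)\to-\infty$.

**Lemma B.2** *For any cutoffs $m_n\to\infty$ and any $\delta>0$, the event $\max_r\|F_r-\bar F_r\|_n>\delta$ is negligible.*

*Proof.* Let a tilde denote projection with cutoff $\lfloor N\rfloor$. Choose $t_n\to\infty$ with $t_n^{2K+2}=o(\min(N,m_n^{1/s}))$. For $k\in\mathcal A$, we show that each of the following fails only on a negligible event:
$$\|u_{kr}-\bar u_{kr}\|_n\le t_n^{-K-1},\qquad\|u_{kr}\|_n\le t_n\|\tilde u_{kr}\|_n,\qquad\|\tilde v_{kr}\|_n\le t_n.\tag{8}$$
Together they give $\|v_{kr}\|_n\le t_n^K$, and so
$$\|F_r-\bar F_r\|_n\le\sum_{k\in\mathcal A}\|u_{kr}-\bar u_{kr}\|_n\|v_{kr}\|_n\le K/t_n.$$

For weights $0\le\gamma_j\le1$, Chernoff's bound gives
$$\Pr\Big(\sum_j\gamma_jz_j^2>y\Big)\le\exp\Big(\tfrac12\sum_j\gamma_j-\tfrac y4\Big).$$
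Since $\sum_j\mu_j\le1$, the first bound in (8) fails with prior probability at most $\exp\{-cm_n^{1/s}(Nt_n^{-2K-2}-2)\}$.

If the second bound fails, then either $\sum_{j\le N}z_j^2\le N/t_n$ or $\sum_{j>N}(N/j)^{1/s}z_j^2\ge ct_nN$. These events have probabilities at most $(C/t_n)^{\lfloor N\rfloor/2}$ and $e^{CN-ct_nN}$.

For the third bound, a net argument shows that $|W|=O_P(\sqrt N)$ uniformly over unit rank-one tensors with frequencies at most $N$. The tensor $\tilde f-\tilde f^*$ is a combination of at most $(d+d^*)^K$ orthonormal tensors of this kind. Its likelihood factor is therefore at most
$$\exp\{O_P(N)-\tfrac\nu4\|\tilde f-\tilde f^*\|_n^2\}.$$
Delete the remaining likelihood factor by Markov's inequality, as in Lemma A.1. Integrating over $u_{kr}$ alone gives
$$\mathrm E_{u_{kr}}e^{-\nu\|\tilde f-\tilde f^*\|_n^2/4}\le\prod_{j\le N}\big(1+\tfrac12x_j\|\tilde v_{kr}\|_n^2\big)^{-1/2}.$$
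On $\|\tilde v_{kr}\|_n>t_n$, this is at most $(1+ct_n^2)^{-\lfloor N\rfloor/2}$. ∎

*Proof of Theorem 1.* Apply Lemma A.2 and Assumption 2 to any representation of any decomposition. Taking the infimum gives $-N^{-1}\log Z_d\le\Lambda_d+o_P(1)$ for $d\ge d^*$.

For the converse, use the cutoffs of Lemma A.1. Any sequence with bounded $\Phi_n$ has $\|G[\bar u]-f^*\|_n\to0$. Lemma B.1 thus shows that $\liminf_n\inf\Phi_n\ge\Lambda_d$, including when $\Lambda_d=\infty$. Lemma A.1 now proves the first assertion.

For $d\ge d^*$, the two bounds also force $\inf\Phi_n\to\Lambda_d$. Applying Lemma B.1 to approximate minimizers shows that $\mathcal M_d$ is nonempty.

Let $B_n$ be the set on which $\max_r\|\bar F_r-F_r^\circ\|_n\ge\delta/2$ for every $\mathbf F^\circ\in\mathcal M_d$. Lemma B.1 gives $\liminf_n\inf_{B_n}\Phi_n>\Lambda_d$. By Lemma A.1, the posterior mass of $B_n$ tends to zero. Lemma B.2 transfers this conclusion from $\bar F_r$ to $F_r$. ∎

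## C. Proofs of Proposition 2 and Theorems 3 and 4

*Proof of Proposition 2.* Fix $k\in\mathcal A$ and a representation. Put $X=\operatorname{tr}\Gamma_k$ and $Y=\sum_r\|u_{kr}\|_{\mathcal H_k}^2$. Cauchy–Schwarz gives $S(\mathbf F)^2\le XY$, and $\operatorname{tr}(\Gamma_k^s)\ge X^s$. The cost of the representation is therefore at least
$$\kappa_kX^s+Y/2\ge c(XY)^{s/(1+s)}\ge cS(\mathbf F)^q.$$

For the upper bound, let $\varphi_{\mathbf j}$ and $\mu_{\mathbf j}$ be the eigenfunctions and eigenvalues of $\bigotimes_{l\ne k}T_l$. By concavity, the trace of the $s$th power of a positive operator is at most the sum of the $s$th powers of its diagonal entries. Apply this to $\sum_rv_{kr}\otimes v_{kr}$ on $L_2$, and then use Hölder's inequality:
$$\operatorname{tr}(\Gamma_k^s)\le\sum_{\mathbf j}\Big(\mu_{\mathbf j}\sum_r\langle v_{kr},\varphi_{\mathbf j}\rangle_{\mathcal H}^2\Big)^s\le\Big(\sum_{\mathbf j}\mu_{\mathbf j}^{s/(1-s)}\Big)^{1-s}\Big(\sum_r\|v_{kr}\|_{\mathcal H}^2\Big)^s.$$
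The first factor is finite because $\sum_jj^{-1/(1-s)}<\infty$. It does not depend on $d$.

Discard zero components, and write $h_r=\|F_r\|_{\mathcal H}$ and $A=A(\mathbf F)$. For $\theta>0$, choose
$$\ell_r=\frac{\theta h_r^{1-1/K}}{1+h_r^{1/K}},\qquad\|u_{kr}\|_{\mathcal H_k}^2=\ell_rh_r^{2/K}.$$
Then $\sum_r\|v_{kr}\|_{\mathcal H}^2=A/\theta$, so $\mathcal E(\mathbf F)\le C\{(A/\theta)^s+\theta A\}$. Take $\theta=A^{(s-1)/(s+1)}$. ∎

*Proof of Theorem 3.* Put $S=S(\mathbf F^*)$. Suppose that another decomposition $\mathbf F$, of length at most $d_{\max}$, has $A(\mathbf F)\le\eta'S$. Uniqueness and Proposition 2 give
$$\Lambda_{d^*}\ge cS^q,\qquad\Lambda_{d_{\max}}\le C(\eta'S)^q.$$
If $\eta'$ is small and $S$ is large, then $\Lambda_{d^*}-\Lambda_{d_{\max}}\ge2$. Moreover, every decomposition $\mathbf F^\circ$ of energy $\Lambda_{d_{\max}}$ has
$$S(\mathbf F^\circ)\le(C/c)^{1/q}\eta'S<\eta S.$$
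Theorem 1 then gives both required properties. The thresholds for $\eta'$ and $S$ do not depend on $d^*$ or $d_{\max}$. It remains to construct $\mathbf F$.

(a) The decomposition (2) is generic, and $S\to\infty$ as $t\to0$. The telescoping identity
$$f_t=\sum_{k=1}^K\Big(\prod_{l<k}(\phi_l+t\chi_l)\Big)\chi_k\Big(\prod_{l>k}\phi_l\Big)$$
gives a decomposition of length $K$ with bounded $A$.

(b) By the strong law, $S/d^*$ converges almost surely to a positive constant. Fix $\delta>0$, and write $h=\prod_k\|f_1^{(k)}\|_{\mathcal H_k}$. Choose a compact set $\mathcal C\subset\prod_k\mathcal H_k$ such that the expectation of $1+2h$ outside $\mathcal C$ is at most $\delta$.

Partition $\mathcal C$ into finitely many small Borel cells. By telescoping, we can arrange that the difference of any two products from one cell has a decomposition of length $K$ with $A\le\delta$.

Within each cell, pair components of opposite signs as far as possible, and replace each pair by this decomposition. Keep all other components. The new length is at most $Kd^*/2$.

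Almost surely, only $o(d^*)$ components in $\mathcal C$ remain unpaired, and their norms are bounded. Since $h+h^{1-1/K}\le1+2h$, the strong law gives $\limsup A(\mathbf F)/d^*\le2\delta$. Take $\delta$ small enough. ∎

The remaining proofs use two standard estimates. First, for $u=g/\sqrt N$ and $u^\circ\in\mathcal H_k$,
$$\Pr\big(\|u-u^\circ\|_n^2\le CN/\nu\big)\ge\exp\{-CN-\tfrac N2\|u^\circ\|_{\mathcal H_k}^2\}.\tag{9}$$
For $u^\circ=0$, require $|z_j|\le(j/N)^{1/(2s)}$ for $j\le N$, which has probability at least $e^{-CN}$. Bound the remaining sum by Markov's inequality. The Cameron–Martin formula and the symmetry of the ball give the general case.

Second, let $Z=\int L\,\mathrm d\Pi$ and $B=\{\|f-f^*\|_n\le\delta\}$. Jensen's inequality gives
$$\log Z\ge\log\Pi(B)-\nu\delta^2/2+\sqrt{\rho\nu}\,W(h_B),\tag{10}$$
where $h_B$ is the prior mean of $f-f^*$ on $B$, so that $\|h_B\|_n\le\delta$.

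*Proof of Theorem 4.* Assume (R). Under the truth $f_t$, for each $d\ge K$, we have $\pi_n(d)Z_d\le Z_2$ with probability tending to one. Theorem 1 gives
$$\limsup_nN^{-1}\log\pi_n(d)\le\Lambda_d(f_t)-\Lambda_2(f_t).$$
By the preceding proof, the right side tends to $-\infty$ as $t\to0$. Hence $\pi_n(d\ge K)\le e^{-t_nN}$ for some $t_n\to\infty$. We may assume $t_n\le\nu/N$.

Choose $f_0$ with $K$ components and linearly independent factors in every mode. Consider the truths $f^*=\delta_nf_0$, where $\delta_n^2=\sqrt{t_n}\,N/\nu$. They lie in a fixed class $\mathcal F(R)$.

By (9) and Assumption 2 with $\ell_r=1$, every $\Pi_d$ gives mass at least $e^{-CN}$ to $\{\|f\|_n\le\delta_n\}$. Thus (10) gives $Z\ge e^{-C\sqrt{t_n}N}$ with probability tending to one. On the other hand,
$$\mathrm E\sum_{d\ge K}\pi_n(d)Z_d\le e^{-t_nN}.$$
The posterior therefore concentrates on $d<K$.

The mode-one unfolding of $f_0$ has rank $K$, and its $K$th singular value under $P_n$ is bounded below for large $n$. Every function with fewer than $K$ components is thus at distance at least $c\delta_n$ from $f^*$. The posterior risk is at least $c\sqrt{t_n}\,N/\nu$, which contradicts (M). ∎

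## D. Proof of Theorem 5

We apply Section A with $I=0$. Note that for $\sigma>0$,
$$\min_{\omega>0}\Big\{\kappa_k\omega^s+\frac{\sigma^2}{2\omega}\Big\}=\kappa_k'\sigma^q.\tag{11}$$
Let $\mathcal U_k\subset\mathcal H_k$ be the smallest subspaces with $f^*\in\bigotimes_k\mathcal U_k$. Their dimensions are at most $d^*$.

**Lower bound on $Z_d$ for $d\ge d^*$.** For $k\in\mathcal A$, let $\omega_{ki}$ attain (11) at $\sigma=\sigma_{ki}$. Use the basis
$$u_{ki}^\circ=\sigma_{ki}\omega_{ki}^{-1/2}\phi_{ki}$$
of $\mathcal U_k$. In the finite modes, use bases of arbitrarily small norm. Let $G^\circ$ be the coordinate tensor of $f^*$ in these bases, and pad $G^\circ$ and $u^\circ$ with zeros.

By (4), $v_{ki}=\omega_{ki}^{1/2}\chi_{ki}$, whatever the bases in the other modes. So $J(G^\circ,u^\circ)$ is arbitrarily close to $\Lambda_*$.

The core $G^\circ$ has rank $d^*\le d$. The prior mass of its $\nu^{-1}$-neighborhood is therefore at least $\nu^{-C}$. Lemma A.2 gives $-N^{-1}\log Z_d\le\Lambda_*+o_P(1)$.

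**Upper bound on $Z_d$.** Take any sequence $(G,\bar u)$ with bounded $\Phi_n$, and fix $k\in\mathcal A$. Along a subsequence:

- the $\bar u_{ki}$ converge weakly to the columns of an operator $U:\mathbb R^p\to\mathcal H_k$;
- $\Gamma_{n,k}$ converges to a matrix $\Gamma$;
- $(\langle v_{ki},\chi_{ki'}\rangle_n)_{i,i'}$ converges to a matrix $X$.

Bessel's inequality gives $XX^\top\preceq\Gamma$. Pair $G[\bar u]-f^*$ with $\chi_{ki'}$ in the modes other than $k$, and use (7). This shows that the columns of $UX$ are $\sigma_{ki'}\phi_{ki'}$.

Since $1/q=1/2+1/(2s)$, Hölder's inequality for Schatten quasi-norms gives
$$\Big(\sum_i\sigma_{ki}^q\Big)^{1/q}=\|UX\|_{S_q}\le\|U\|_{S_2}\|X\|_{S_{2s}}.$$
Applying (11) with $\omega=\|X\|_{S_{2s}}^2$ yields
$$\kappa_k\operatorname{tr}(\Gamma^s)+\tfrac12\|U\|_{S_2}^2\ge\kappa_k'\sum_i\sigma_{ki}^q.$$
Sum over $k$, using (5) and weak lower semicontinuity, to obtain $\liminf\Phi_n\ge\Lambda_*$. Lemma A.1 gives the matching bound.

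**Ranks $d<d^*$.** Suppose that $\Phi_n$ stays bounded along a sequence in the support of $\Pi_d$. Then $\bar u$ is bounded, so the $d$ components of $G[\bar u]$ have norms $O(\log^KN)$. Their sum is within $O(\sqrt{N/\nu})$ of $\bar f^*$.

On the fixed space $\mathcal U_k$, the low-frequency projection is asymptotically an isometry from $\|\cdot\|$ to $\|\cdot\|_n$. It therefore has a uniformly bounded left inverse with values in $\mathcal U_k$. The tensor product of these inverses maps $\bar f^*$ to $f^*$, and maps components to components. Hence
$$D(C\log^KN)\le C\sqrt{N/\nu},\tag{12}$$
where $D(t)$ is the distance from $f^*$ to the sums of $d$ components of $\bigotimes_k\mathcal U_k$ with norms at most $t$.

These sums form a compact set that excludes $f^*$, so $D(t)>0$. The function $1/D$ is semialgebraic, and every semialgebraic function on a half-line grows at most polynomially (Bochnak et al., 1998, Section 2.6). Thus $D(t)\ge t^{-C}$ for large $t$, contradicting (12).

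Therefore $\Phi_n\to\infty$ uniformly on the support, and Lemma A.1 gives $-N^{-1}\log Z_d\to\infty$. Together with $\pi_n(d)\propto e^{-dN}$, the limits just proved give (R).

**Risk.** Let $\rho<1$, and put $\Theta(f)=(1-\rho)\nu\|f-f^*\|_n^2/2$. We have $\mathrm E\int e^\Theta L\,\mathrm d\Pi=1$. Two applications of Jensen's inequality give
$$\mathrm E\int\Theta(f)\,\Pi(\mathrm df\mid D_n)\le-\mathrm E\log Z.$$

Let $f^*\in\mathcal F(R)$, and pad its decomposition to length $p$ with zero factors. Consider the event on which:

- $d=p$;
- each $a_{rk}$ is within $\nu^{-1}$ of the $r$th coordinate vector;
- each $u_{kr}$ is within $C\sqrt{N/\nu}$ of the corresponding true factor in $\|\cdot\|_n$.

By (9), this event has prior mass at least $e^{-C_RN}$. On it, $\|f-f^*\|_n^2\le C_RN/\nu$. So (10) gives $-\mathrm E\log Z\le C_RN$. The posterior risk is therefore $O(N/\nu)=O(n^{-1/(1+s)})$ uniformly on $\mathcal F(R)$, which is (M). ∎

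*Proof of Remark 6.* The Schatten inequality above gives $J(G,u)\ge\Lambda_*$ whenever $G[u]=f^*$, so $\Lambda_d\ge\Lambda_*$. Also, $J$ is invariant under orthogonal changes of coordinates in each mode of the core. For $K=2$, the singular value decomposition makes the unpadded core $G^\circ$ diagonal with positive entries. When $b=0$, this gives representations of length $d^*$ whose cost approaches $\Lambda_*$. ∎
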